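# A Sample-Size-Free Bound for Cox's Trimmed Partial Likelihood Ratio and its Application to Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information criteria for Cox's model rely on the maximized log-partial likelihood ratio being bounded in probability. Without regularity conditions it can grow like $\log n$, even in fixed dimension. We prove that, in a model with $d$ coefficients, at most $d$ failures are responsible. After the $d$ largest and the $d$ smallest terms of the ratio are deleted, its supremum has a polynomial tail bound that depends only on $d$. The bound holds for every sample size, design, coefficient vector and baseline hazard, provided that the model is correct, the subjects and the censoring are independent, and the covariates are external. It covers time-dependent covariates, delayed entry, strata and logistic regression. The number $d$ cannot be lowered for time-dependent covariates, and at least $d-1$ is needed for time-fixed ones. For i.i.d. subjects in fixed dimension, the trimmed information criterion is selection consistent under identifiability alone, for every penalty that diverges and is $o(n)$. The ordinary BIC does not have this property.

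*Key words and phrases:* Bayesian information criterion, Helly's theorem, partial likelihood, trimming, variable selection, Wilks phenomenon.

## 1. Introduction

Risk factors for a censored survival time are usually selected by fitting the Cox model (Cox (1972)) and comparing values of the partial likelihood (Cox (1975)). Penalized methods such as the LASSO (Tibshirani (1997)) and the SCAD (Fan and Li (2002)) also need such a comparison to choose their tuning parameter. Li, Ren, Yang and Yu (2018) showed that the average negative log-partial likelihood grows like $\rho_1\log n$, where $\rho_1$ is the probability of an observed failure. Under regularity conditions, they proved selection consistency for information criteria whose penalty $\kappa_n$ diverges and is $o(\sqrt n)$. They proved the same for generalized cross-validation (GCV), which acts like $\kappa_n=4\rho_1\log n$.

Their expansion says that a typical failure contributes about $-\log n$ to the log-partial likelihood. A coefficient vector that predicts one failure perfectly can therefore gain twice what BIC charges for a variable. Regularity conditions exclude this possibility. The classical theory assumes moment conditions and a nonsingular limiting information matrix (Tsiatis (1981); Andersen and Gill (1982); Murphy and van der Vaart (2000)). High-dimensional and finite-sample theories assume boundedness, moment or curvature conditions (Bradic, Fan and Jiang (2011); Spokoiny (2012); Huang et al. (2013)).

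Some condition is needed. For logistic regression with $3\le d\le n$, Chardon, Pathak and Zhivotovskiy (2026) showed that the worst-case $(1-\delta)$-quantile of the log-likelihood ratio has order $d\log(en/d)+\log(1/\delta)$. They also showed that it diverges with $n$ when $d=2$. Thus the boundedness implied by the theorem of Wilks (1938) is not uniform over designs.

In this paper we identify the whole cause of this growth with $n$. The log-partial likelihood ratio has one term for each failure. We prove that, after $d$ terms are deleted at each end, the ratio is bounded in probability uniformly over sample sizes and designs. It also decreases away from the true coefficient at least as fast as a truncated Fisher quadratic form. We assume a correct model, independent subjects, independent censoring and external covariates. We need no moments, no bound on the linear predictor, no finite horizon and no lower bound on the information. The result includes logistic regression, where it removes the dependence on $n$ just described. In that case our dependence on $d$ and on the confidence level is weaker than that of Chardon, Pathak and Zhivotovskiy (2026).

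Likelihood ratios have been modified before for other purposes. Trimmed likelihood estimators discard poorly fitted observations to resist contamination (Hadi and Luceño (1997)). Here there is no contamination, and the terms that matter are those fitted too well. Our criterion has the min–max form of $\rho$-estimation (Baraud, Birgé and Sart (2017)) and of trimmed-mean regression (Oliveira and Resende (2023)). The general risk bounds for $\rho$-estimators in exponential family regression contain a factor $\log n$ (Baraud and Chen (2024)). Universal inference (Wasserman, Ramdas and Balakrishnan (2020)) avoids regularity conditions by estimating and testing on different observations, whereas we control the maximum on the full sample.

Section 2 states the bound and shows how much trimming is necessary. Section 3 applies it to variable selection, and Section 4 lists its limitations. The proofs are in the Appendices.

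## 2. Behavior of the Trimmed Partial Likelihood Ratio

Subject $i=1,\dots,n$ has a covariate path $\mathbf x_i(t)\in\mathbb R^d$ and an indicator $J_i(t)$ of being under observation. These measurable functions form the *design*, which is nonrandom or is conditioned on. Let $T_i$ be the time of the observed failure, with $T_i=\infty$ if there is none. We assume throughout that $T_1,\dots,T_n$ are independent, with

$$
P(T_i>t)=e^{-H_i(t)},\qquad H_i(t)=\int_0^t w_i,\qquad w_i(t)=J_i(t)h_0(t)\exp\{\mathbf x_i(t)^T\boldsymbol\beta_0\},
\tag{2.1}
$$

where $H_i:[0,\infty)\to[0,\infty]$ is continuous.

Independent right censoring corresponds to $J_i(t)=I\{t\le C_i\}$, conditionally on $C_i$, and delayed entry to the indicator of an interval. Strata are included by placing them on disjoint time intervals. Logistic regression is the case in which stratum $k$ has two uncensored subjects, with covariates $\mathbf x_k$ and $\mathbf 0$.

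Let $R(t)=\{j:T_j\ge t\}$. The log-partial likelihood is $\ell_c=\sum_{i:T_i<\infty}\ell_i$, where

$$
\ell_i(\boldsymbol\beta)=\mathbf x_i(T_i)^T\boldsymbol\beta-\log\sum_{j\in R(T_i)}J_j(T_i)\exp\{\mathbf x_j(T_i)^T\boldsymbol\beta\}.
$$

An example shows what can go wrong.

**Example 1.** Take $\boldsymbol\beta_0=\mathbf 0$, $h_0\equiv1$ and no censoring. Let covariate $a$ of subject $i$ be $x_{ia}(t)=\exp\{\Gamma_{ia}(1+t)\}$, where the variables $1/\log\Gamma_{ia}$ are i.i.d. uniform on $(0,1)$. The subjects are i.i.d., and their law does not depend on $n$. For each $a$, one subject has a covariate that grows much faster than all the others. The coefficient $\beta_a$ can be chosen so that this subject's fitted risk rises just before it fails. This gains about $\log n$ at one failure and has almost no effect at the others.

Define the *trimmed ratio* $L_k(\boldsymbol\beta,\mathbf b)$ as the sum of the terms $\ell_i(\boldsymbol\beta)-\ell_i(\mathbf b)$ after deleting the $k$ largest positive terms and the $k$ most negative terms. If fewer than $k$ terms have a given sign, all of those are deleted. Thus $L_0$ is the ordinary log ratio, and $L_k(\boldsymbol\beta,\mathbf b)=-L_k(\mathbf b,\boldsymbol\beta)$.

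With $\pi_j(t)=w_j(t)/\sum_{l\in R(t)}w_l(t)$, put

$$
D(\boldsymbol\beta)=E\sum_{i:T_i<\infty}\ \sum_{j\in R(T_i)}\pi_j(T_i)\min\Big(1,\big[(\boldsymbol\beta-\boldsymbol\beta_0)^T\{\mathbf x_i(T_i)-\mathbf x_j(T_i)\}\big]^2\Big).
\tag{2.2}
$$

Where the truncation at one is inactive, $D(\boldsymbol\beta)=2(\boldsymbol\beta-\boldsymbol\beta_0)^TI_n(\boldsymbol\beta-\boldsymbol\beta_0)$, with $I_n$ the expected information of the whole sample. The proof of the following theorem is in Appendix A.

**Theorem 1.** *There are absolute constants $C,c_0>0$ such that, for all $n$ and $d$, every model (2.1) and every $K>0$,*

$$
P\Big\{L_d(\boldsymbol\beta,\boldsymbol\beta_0)\le K-c_0D(\boldsymbol\beta)\ \text{ for all }\boldsymbol\beta\in\mathbb R^d\Big\}\ \ge\ 1-Cd^5K^{-1/25}.
\tag{2.3}
$$

**Remark.** Restoring the negative terms only lowers the sum. Hence, on the event in (2.3), $\ell_c(\boldsymbol\beta)-\ell_c(\boldsymbol\beta_0)$ exceeds the sum of its $d$ largest positive terms by at most $K$, for every $\boldsymbol\beta$. The maximum partial likelihood estimator need not exist.

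The next theorem, proved in Appendix B, shows that one failure per coefficient is exactly the amount of trimming required in model (2.1).

**Theorem 2.** *Let $d$ be fixed and $n\to\infty$.*

*(a) In Example 1,*

$$
\sup_{\boldsymbol\beta}L_{d-1}(\boldsymbol\beta,\boldsymbol\beta_0)\ge\log n-O_P(1),\qquad \sup_{\boldsymbol\beta}L_0(\boldsymbol\beta,\boldsymbol\beta_0)\ge d\log n-O_P(1).
$$

*(b) For $d\ge2$, there are designs with bounded time-fixed covariates and right censoring such that, when $\boldsymbol\beta_0=\mathbf 0$ and $h_0\equiv1$,*

$$
\liminf_{n\to\infty}P\Big\{\sup_{\boldsymbol\beta}L_{d-2}(\boldsymbol\beta,\boldsymbol\beta_0)\ge\log(n/d)\Big\}>0 .
$$

Write $L^*(\mathbf b)=\sup_{\boldsymbol\beta}L_d(\boldsymbol\beta,\mathbf b)\ge0$. By antisymmetry, the event in (2.3) implies

$$
L^*(\boldsymbol\beta_0)\le K,\qquad L^*(\mathbf b)\ge c_0D(\mathbf b)-K\quad\text{for all }\mathbf b.
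\tag{2.4}
$$

This gives a confidence set whose coverage and size are both controlled without reference to $n$.

**Corollary 1.** *In every model (2.1), with probability at least $1-Cd^5K^{-1/25}$, the set $\{\mathbf b:L^*(\mathbf b)\le K\}$ contains $\boldsymbol\beta_0$ and is contained in $\{\mathbf b:D(\mathbf b)\le2K/c_0\}$.*

For i.i.d. subjects from a fixed law, we use the following identifiability condition.

(I) For every $\mathbf u\ne\mathbf 0$, there is positive probability that subject 1 fails while subject 2 is under observation and at risk, and that $\mathbf u^T\mathbf x_1(T_1)\ne\mathbf u^T\mathbf x_2(T_1)$.

If (I) fails for some $\mathbf u$, then $\ell_c$ is almost surely constant in that direction. The next result, proved in Appendix C, shows that trimming changes nothing asymptotically for bounded covariates.

**Corollary 2.** *For i.i.d. subjects with uniformly bounded covariates satisfying (I),*

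$$
L^*(\boldsymbol\beta_0)=\sup_{\boldsymbol\beta}\ell_c(\boldsymbol\beta)-\ell_c(\boldsymbol\beta_0)+o_P(1).
$$

*In particular, $2L^*(\boldsymbol\beta_0)$ has the $\chi^2_d$ limit whenever the ordinary statistic does.*

## 3. Variable Selection with the Trimmed Ratio

### 3.1. Definition and Notation

A candidate model is a set $\alpha\subset\{1,\dots,d\}$, and the true model $\alpha_0$ is the support of $\boldsymbol\beta_0$. For a penalty $\kappa>0$, define the trimmed generalized information criterion

$$
\mathrm{TGIC}_\kappa(\alpha)=2\inf\{L^*(\mathbf b):\operatorname{supp}(\mathbf b)\subset\alpha\}+\kappa|\alpha|,
$$

and let $\widehat\alpha$ be any minimizer. With $L_0$ in place of $L_d$, this is the usual criterion

$$
\mathrm{GIC}_\kappa(\alpha)=-2\sup\{\ell_c(\mathbf b):\operatorname{supp}(\mathbf b)\subset\alpha\}+\kappa|\alpha|,
$$

up to a term free of $\alpha$. The choice $\kappa=\log n$ gives BIC. We measure the strength of the signal by

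$$
\Delta=\inf\{D(\mathbf b):b_j=0\text{ for some }j\in\alpha_0\},
$$

with $\Delta=\infty$ if $\alpha_0$ is empty.

### 3.2. Theoretical Property

**Theorem 3.** *There is an absolute constant $C$ for which the following statements hold.*

*(A) In every model (2.1), $P(|\widehat\alpha|>|\alpha_0|)\le Cd^5\kappa^{-1/25}$.*

*(B) If also $\Delta>(|\alpha_0|+1)\kappa/(2c_0)$, then $P(\widehat\alpha\ne\alpha_0)\le Cd^5\kappa^{-1/25}$.*

*(C) Let $d$ be fixed, and let the subjects be i.i.d. and satisfy (I). If $\kappa_n\to\infty$ and $\kappa_n/n\to0$, then $P(\widehat\alpha=\alpha_0)\to1$.*

*(D) Example 1 satisfies (I). In that example, if $\limsup\kappa_n/\log n<2$, the ordinary $\mathrm{GIC}_{\kappa_n}$ selects a wrong model with probability tending to one.*

The proof is in Appendix C. Part (C) says that a slowly diverging penalty suffices, as in Theorem 2(B) of Li et al. (2018), with identifiability in place of their regularity conditions. Part (D) shows that this is false without trimming, even for BIC.

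The proof of (B) and (C) shows that $\alpha_0$ is the unique minimizer over all models. The same conclusions therefore hold for a data-dependent list of models, such as the supports along a SCAD path, on the event that the list contains $\alpha_0$.

## 4. Discussion

The constants and exponents in (2.3) are not optimized, and they are too large to calibrate a test in practice. We do not know whether the trimmed ratio has quantiles of the Wilks order $d+\log(1/\delta)$. For time-fixed covariates, Theorems 1 and 2 leave the minimal amount of trimming at either $d-1$ or $d$. The proof uses independence between subjects, so it does not cover adaptively assigned covariates or censoring triggered by other subjects' failures. Finally, computing TGIC is a nonconvex problem, for which we give no efficient algorithm.

## Appendix A: Proof of Theorem 1

We work on the set where $D\le K$. Lemma A.1 shows that the comparisons between subjects that can change appreciably on this set have total mass $O(dK)$, whatever $n$ is. Lemmas A.2–A.4 use this to control a bounded majorant of the ratio. Lemma A.5 shows that more than $d$ terms can be large only if the other terms suffer a large loss.

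### A.1. Notation and an envelope

The letter $C$ denotes absolute constants. Suprema over $\mathbf u$ are suprema of jointly measurable functions, and so are universally measurable. Put $\mathbf u=\boldsymbol\beta-\boldsymbol\beta_0$ and $z_i=\mathbf u^T\mathbf x_i(t)$, and regard $D$ as a function of $\mathbf u$. We often suppress $t$.

Represent $T_i=\inf\{t:H_i(t)\ge E_i\}$ with i.i.d. standard exponential $E_i$. Almost surely, $R(t)=\{i:H_i(t)\le E_i\}$. Let

$$
N_i(t)=I\{T_i\le t\},\qquad A_i(t)=H_i(t\wedge T_i),\qquad M_i=N_i-A_i.
$$

Suppose that $0\le f_i(t)\le\eta$ and that, on $\{T_i\ge t\}$, $f_i(t)$ is a function of variables independent of $E_i$. Conditioning on those variables gives

$$
E\int f_i\,dN_i=E\int f_i\,dA_i,\qquad E\Big\{\int f_i\,d(N_i+A_i)\Big\}^2\le6\eta\,E\int f_i\,dA_i .
\tag{A.1}
$$

For the inequality, note that $N_i$ jumps at most once. Also $(\int f_i\,dA_i)^2=2\int f_i(t)\{\int_t^\infty f_i\,dA_i\}\,dA_i(t)$, and the inner integral has conditional mean at most $\eta$ given $T_i\ge t$.

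For a set $R$ of subjects, let $W(R)=\sum_{i\in R}w_i$, and let $\pi^R$ be the probability vector on $R$ proportional to $w$. Unless stated otherwise, $\pi=\pi^{R(t)}$. For an array $f=(f_{ij})$, write $\pi f=\sum_j\pi_jf_{ij}$ when $i$ is understood. Define

$$
\nu^Rf=\frac{\sum_{i,j\in R}w_iw_jf_{ij}}{W(R)},\qquad \Phi^Rf=\min_{1\le l\le n}\sum_{i\in R}w_if_{il},\qquad \nu f=\int\nu^{R(t)}f\,dt,\qquad\omega f=E\,\nu f,
$$

with $0/0=0$. The measure $\omega$ has total mass at most $n$.

For $f\ge0$, $\Phi^Rf$ is increasing in $R$ and superadditive over disjoint sets. If $\sqrt f$ is a pseudometric, then

$$
\Phi^Rf\le\nu^Rf\le4\Phi^Rf,\qquad\text{and hence}\qquad\nu^{R'}f\le4\nu^Rf\quad\text{for }R'\subset R.
\tag{A.2}
$$

The first inequality follows by averaging over $l\sim\pi^R$, and the second from $f_{ij}\le2f_{il}+2f_{jl}$.

Let $q(y)=\min(y^2,1)$ and $q_{\mathbf u}=(q(z_j-z_i))_{ij}$, so that $D(\mathbf u)=\omega q_{\mathbf u}$. The term contributed by a failure is

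$$
g_i(\mathbf u)=\ell_i(\boldsymbol\beta)-\ell_i(\boldsymbol\beta_0)=-\log\sum_j\pi_je^{z_j-z_i},\qquad\text{evaluated at }t=T_i.
$$

Fix $K\ge2$ and set

$$
\mathcal N=\{\mathbf u:D(\mathbf u)\le K\},\qquad s(\mathbf v)=\sup_{\mathbf u\in\mathcal N}q(\mathbf u^T\mathbf v),\qquad s_{ij}=s(\mathbf x_j-\mathbf x_i).
$$

The array $s$ is nonrandom, and $\sqrt s$ and $\sqrt{q_{\mathbf u}}$ are pseudometrics. If $\mathbf u\in\mathcal N$ and $|z_j-z_i|\ge1$, then $s_{ij}=1$.

**Lemma A.1.** $\omega s\le8dK$.

*Proof.* We use leverages in a random sample, an idea from matrix approximation (Cohen et al. (2015)). Regard $\omega$ as a measure on the vectors $\mathbf v=\mathbf x_j-\mathbf x_i$, and let $\Pi$ be a Poisson process with intensity $\omega/(2K)$. Put

$$
\operatorname{lev}(\mathbf v,\Pi)=\sup_{\mathbf u}\frac{(\mathbf u^T\mathbf v)^2}{(\mathbf u^T\mathbf v)^2+\sum_{\mathbf v'\in\Pi}(\mathbf u^T\mathbf v')^2}.
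$$

The numbers $\operatorname{lev}(\mathbf v,\Pi\setminus\mathbf v)$, $\mathbf v\in\Pi$, form the diagonal of a hat matrix, so their sum is at most $d$.

For fixed $\mathbf u\in\mathcal N$, Markov's inequality gives $\sum_\Pi q(\mathbf u^T\mathbf v')<1$ with probability at least $1/2$. On this event $\sum_\Pi(\mathbf u^T\mathbf v')^2<1$, so $\operatorname{lev}(\mathbf v,\Pi)\ge q(\mathbf u^T\mathbf v)/2$. Hence $E\operatorname{lev}(\mathbf v,\Pi)\ge s(\mathbf v)/4$. Mecke's formula (Last and Penrose (2017), Theorem 4.1) now gives

$$
d\ge E\sum_{\mathbf v\in\Pi}\operatorname{lev}(\mathbf v,\Pi\setminus\mathbf v)=\frac1{2K}\int E\operatorname{lev}(\mathbf v,\Pi)\,d\omega(\mathbf v)\ge\frac{\omega s}{8K}.\qquad\square
$$

### A.2. Two uniform inequalities

We use the following standard covering bound (van der Vaart and Wellner (1996), Section 2.6). If $\varphi$ is monotone or $\varphi=q$, the functions $\mathbf v\mapsto\varphi(\mathbf u^T\mathbf v)$ form a VC-subgraph class of index at most $Cd$. Hence any subfamily with envelope $F$ has a net of at most $(C/\delta)^{Cd}$ of its members, with $L_p(Q)$-radius $\delta\|F\|_{Q,p}$. This holds for every finite measure $Q$, $p\in\{1,2\}$ and $0<\delta\le1$.

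**Lemma A.2.** $E\sup_{\mathbf u\in\mathcal N}\{D(\mathbf u)/16-\nu q_{\mathbf u}\}\le Cd\sqrt{K\log K}$.

*Proof.* Take two independent copies $(i,0)$ and $(i,1)$ of every subject. Let $\nu_0$, $\nu_1$ and $\nu_*$ be the measure $\nu$ for the two samples and for their union. For $\sigma\in\{0,1\}^n$, let $X_\sigma f$ be the part of $\nu_*f$ coming from pairs $(i,\sigma_i),(j,\sigma_j)$. For $f=q_{\mathbf u}$ or $f=s$, pairs with $i=j$ contribute nothing. The average of $X_\sigma f$ over $\sigma$ is therefore $\bar Xf=\nu_*f/4$.

Pooling increases the denominator in $\nu^R$, so $X_{\mathbf 0}f\le\nu_0f$. By (A.2), $\bar Xf\ge\nu_1f/16$. Exchanging the two copies of a subject preserves the law. Thus $E\nu_*s=4EX_{\mathbf 0}s\le4\omega s$. By Jensen's inequality, the expectation in the lemma is at most

$$
E\sup_{\mathbf u\in\mathcal N}(\bar Xq_{\mathbf u}-X_\sigma q_{\mathbf u}),
$$

where $\sigma$ is uniform and independent of the samples.

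Condition on the samples. Changing $\sigma_i$ changes $X_\sigma q_{\mathbf u}$ by at most $2b_i$. Here $b_i=\sum_{e=0}^1\int\pi_*s\,dA_{(i,e)}$, and $\pi_*$ is the probability vector of the pooled risk set. By (A.1), $E\sum_ib_i^2\le C\,E\nu_*s\le CdK$.

Take an $L_1(\nu_*)$-net of radius $\nu_*s/K$. Passing to the net changes the supremum by at most $2\nu_*s/K$. On the net, the bounded differences inequality bounds the expected maximum by $C(d\log K\sum_ib_i^2)^{1/2}$. Taking expectations proves the lemma. $\square$

The next lemma handles the dependence created by the risk sets.

**Lemma A.3.** *Let $0<\eta\le1$. Let $\varphi$ be monotone with $\varphi^2\le q$, and put $\varphi_{\mathbf u}=(\varphi(z_j-z_i))_{ij}$. Suppose that measurable functions $f_{\mathbf u}(\pi)=f_{\mathbf u}(i,t,\pi)$ satisfy $f_{\mathbf 0}=0$ and, for all $\mathbf u,\mathbf u'\in\mathcal N$ and all probability vectors $\pi,\pi'$,*

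$$
\begin{aligned}
|f_{\mathbf u}(\pi)-f_{\mathbf u'}(\pi)|^2&\le\min(\eta,\pi s)\cdot\pi(\varphi_{\mathbf u}-\varphi_{\mathbf u'})^2,\\
|f_{\mathbf u}(\pi)-f_{\mathbf u}(\pi')|^2&\le(\pi+\pi')s\cdot|\pi-\pi'|s .
\end{aligned}
\tag{A.3}
$$

*Then*

$$
E\sup_{\mathbf u\in\mathcal N}\Big|\sum_i\int f_{\mathbf u}(i,t,\pi^{R(t)})\,dM_i\Big|\le CdK^{3/4}\eta^{1/8}.
$$

*Proof.* Assign the subjects independently and uniformly to $m\ge2$ groups. For $i\in R=R(t)$, let $R_i'$ consist of $i$ and the members of $R$ outside its group. Put $\pi'=\pi^{R_i'}$. Then

$$
|\pi-\pi'|s=\sum_{j\in R\setminus R_i'}\pi_js_{ij}+\pi(R\setminus R_i')\,\pi's .
$$

Let $R''$ retain each member of $R$ independently with probability $1-1/m$. Given $R$, the set $R_i'$ has the law of $R''$ conditioned on $i\in R''$. Thus, conditionally on $R$, (A.2) gives

$$
E\sum_{i\in R}w_i\,\pi's\le2E\,\nu^{R''}s\le8\nu^Rs,
$$

$$
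E\sum_{i\in R}w_i|\pi-\pi'|s\le\frac{\nu^Rs}m+2E\{\pi(R\setminus R'')\,\nu^{R''}s\}\le\frac{9\,\nu^Rs}m .
$$

By (A.1), (A.3), Lemma A.1 and the Cauchy–Schwarz inequality, replacing $\pi$ by $\pi'$ changes the expected supremum by at most $CdK/\sqrt m$.

Now fix a group. Condition on the assignment and on all subjects outside the group. The processes $\xi_i(\mathbf u)=\int f_{\mathbf u}(\pi')\,dM_i$, for $i$ in the group, are independent and centered, so they can be symmetrized. Put

$$
a_i=\int\min(\eta,\pi's)\,d(N_i+A_i),\qquad b_i=\int\pi's\,d(N_i+A_i).
$$

By (A.3) and the Cauchy–Schwarz inequality, with sums taken over the group,

$$
\sum_i|\xi_i(\mathbf u)-\xi_i(\mathbf u')|^2\le\sum_ia_i\int\pi'(\varphi_{\mathbf u}-\varphi_{\mathbf u'})^2\,d(N_i+A_i).
$$

The right side is a squared $L_2(Q)$-distance for a finite measure $Q$ with $Qs=\sum_ia_ib_i$. Dudley's entropy bound, with envelope $\sqrt s$, bounds the expected Rademacher supremum by $C(d\sum_ia_ib_i)^{1/2}$.

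Summing over all subjects, (A.1) gives $E\sum a_i^2\le C\eta dK$ and $E\sum b_i^2\le CdK$. The $m$ groups together therefore contribute at most $Cd\,\eta^{1/4}\sqrt{mK}$. Take $m=\lceil2K^{1/2}\eta^{-1/4}\rceil$. $\square$

### A.3. A bounded majorant

From now on, let $K\ge(C_0d)^{101}$ for a large absolute constant $C_0$, and let $G=K^{1/100}$. Then $G/(d\log K)$ exceeds any required absolute constant.

Put $\theta=G^{-4}/2$. Let $\Psi(y)=-\log y$ for $y\ge\theta$, let $\Psi(y)=G$ for $y\le\theta/2$, and interpolate linearly in between. The function $\Psi$ is nonincreasing, and $\Psi(y)\ge\min(-\log y,G)$. Define

$$
Z_i=Z_i(\mathbf u,t)=\sum_j\pi_j\min(e^{z_j-z_i},G^8).
$$

In sums over failures, $Z_i$ is evaluated at $T_i$.

**Lemma A.4.** *With $c_1=1/6400$,*

$$
E\sup_{\mathbf u\in\mathcal N}\Big\{\sum_{i:T_i<\infty}\Psi(Z_i)+c_1D(\mathbf u)\Big\}\le CdK^{24/25}.
$$

*Proof. The compensator.* We first show that, for every $\pi$ and $z$,

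$$
\sum_i\pi_i\Psi(Z_i)\le-\frac1{400}\sum_{i,j}\pi_i\pi_jq(z_j-z_i).
\tag{A.4}
$$

Shift $z$ so that zero is a median under $\pi$. Let $y_0=4\log G$, and let $\bar z$ be $z$ clipped to $[-y_0,y_0]$. Put

$$
p=\pi\{z>y_0\},\qquad\varrho=\pi q(z),\qquad\zeta=\pi e^{\bar z},\qquad k=\log\zeta-\pi\bar z .
$$

The sum $\zeta'=\sum_{z_j\ge-y_0}\pi_je^{\bar z_j}$ satisfies $\zeta'\ge1/2$ and $\zeta-\zeta'\le\varrho G^{-4}$. If $z_i\le y_0$, then $Z_i\ge e^{-\bar z_i}\zeta'\ge\theta$, and so

$$
\Psi(Z_i)\le\bar z_i-\log\zeta+2\varrho G^{-4}.
$$

If $z_i>y_0$, then $\bar z_i-\log\zeta\ge0$ and $Z_i\ge\pi\{z\ge z_i\}$. These subjects contribute at most $\int_0^p\Psi\le\min(pG,2)$ to the left side of (A.4). That side is therefore at most

$$
-k+2\varrho G^{-4}+\min(pG,2).
\tag{A.5}
$$

With $h(y)=e^y-1-y$, we have $e^k=1+\pi h(\bar z-\pi\bar z)$. Since $\pi\bar z\le y_0/2$, it follows for large $G$ that

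$$
k\ge\log(1+pG^2/2)\ge2\min(pG,2).
$$

Also $h\ge q/3$, and the median property gives

$$
\pi q(\bar z-\pi\bar z)\ge\frac14\sum_{i,j}\pi_i\pi_jq(\bar z_j-\bar z_i)\ge\frac\varrho8 .
$$

Hence $k\ge\log(1+\varrho/24)\ge\varrho/25$, and (A.5) is at most $-\varrho/100$. The double sum in (A.4) is at most $4\varrho$, which proves (A.4). Consequently,

$$
\sum_i\int\Psi(Z_i)\,dA_i\le-\nu q_{\mathbf u}/400 .
$$

*The martingale.* Put

$$
y_j=z_j-z_i,\qquad\phi_j=\min(e^{y_j},G^8)-1,\qquad\psi_j=\phi_j-y_jI\{s_{ij}<1\},\qquad\chi(x)=\Psi(1+x)+x.
$$

Then

$$
\Psi(Z_i)=-\sum_j\pi_jy_jI\{s_{ij}<1\}+\{\chi(\pi\phi)-\pi\psi\}.
$$

The martingale integral of the first term, summed over $i$, is a linear form $\mathbf u^T\boldsymbol\xi$. Let $\Sigma=\int\mathbf v\mathbf v^TI\{s(\mathbf v)<1\}\,d\omega$. This matrix is finite, because $\mathcal N$ contains a neighborhood of zero. The martingale isometry gives $E\boldsymbol\xi\boldsymbol\xi^T\preceq\Sigma$, while $\mathbf u^T\Sigma\mathbf u\le K$ on $\mathcal N$. Thus $E\sup_{\mathcal N}|\mathbf u^T\boldsymbol\xi|\le\sqrt{dK}$.

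For the second term, consider separately $s_{ij}=1$ and $s_{ij}<1$. In the latter case $|y_j|\le\sqrt{s_{ij}}$ and $\psi_j=\phi_j-\log(1+\phi_j)$. For $\mathbf u,\mathbf u'\in\mathcal N$ we obtain

$$
|\phi_j|\le G^8\sqrt{s_{ij}},\qquad|\psi_j|\le G^8s_{ij},\qquad|\psi_j(\mathbf u)-\psi_j(\mathbf u')|\le2\sqrt{s_{ij}}\,|\phi_j(\mathbf u)-\phi_j(\mathbf u')| .
$$

Moreover, $\chi(0)=0$ and $|\chi'(x)|\le CG^5|x|$ almost everywhere on $[-1,\infty)$. By the Cauchy–Schwarz inequality, $\{\chi(\pi\phi)-\pi\psi\}/(CG^{21})$ satisfies (A.3) with $\eta=1$ and $\varphi(y)=\{\min(e^y,G^8)-1\}/G^8$. Lemma A.3 bounds the contribution of the second term by $CdG^{21}K^{3/4}=CdK^{24/25}$. Adding the compensator and applying Lemma A.2 completes the proof. $\square$

### A.4. At most $d$ large terms

Set

$$
y_1=G/4,\qquad\tau=e^{3-y_1},\qquad m_1=K^{7d+6},\qquad\eta=(K^2m_1)^{-8},\qquad m_2=K^2m_1/\eta .
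$$

Since $G/(d\log K)$ is large,

$$
(d+1)m_2\tau\le1,\qquad e^{y_1}G^{-8}\ge1+2/\eta .
\tag{A.6}
$$

Define

$$
f_{\mathbf u}(i,t)=\min\big(\eta,\ \pi\{j:z_j-z_i\ge y_1\}\big),\qquad V_i=f_{\mathbf u}(i,T_i)/\eta,\qquad V(\mathbf u)=\sum_{i:T_i<\infty}V_i .
$$

The number $V_i\in[0,1]$ is a loss that the cap in $Z_i$ ignores. Indeed, $Z_i\le G^8$ and (A.6) give $e^{-g_i}\ge Z_i(1+2V_i)\ge Z_ie^{V_i}$. Hence

$$
\min(g_i,G-1)\le\Psi(Z_i)-V_i .
\tag{A.7}
$$

**Lemma A.5.** *With probability at least $1-Cd/K$, no $\mathbf u\in\mathcal N$ has both $V(\mathbf u)\le K$ and $d+1$ failures with $g_i(\mathbf u)\ge G/2$.*

*Proof.* Call such a vector $\mathbf u$ *bad*.

*Step 1: coarsening the failure times.* Let $\epsilon=K^{-2}$ and $E_i^+=E_i+\epsilon U_i$, with independent uniform variables $U_i$ on $(0,1)$. Let $\mathcal G=\sigma(E_1^+,\dots,E_n^+)$. The sets

$$
R^-(t)=\{i:H_i(t)\le E_i^+-\epsilon\},\qquad R^+(t)=\{i:H_i(t)\le E_i^+\}
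$$

are $\mathcal G$-measurable, and $R^-\subset R\subset R^+$. Write $W^\pm=W(R^\pm)$ and $\Phi=\Phi^{R^+}s$. Let $r=r(t)$ be the first index attaining the minimum in $\Phi$.

For fixed $t$ and given $R^+$, its members belong to $R^-$ independently, each with probability at least $e^{-\epsilon}$. Hence $E(\nu^Rs\mid R^+)\ge e^{-2\epsilon}\nu^{R^+}s\ge\Phi/2$, and

$$
E\int\Phi\,dt\le16dK,\qquad P(W^+-W^->W^+/4\mid R^+)\le4\epsilon .
\tag{A.8}
$$

Call $t$ *stable* if $W^-\ge W^+/2>0$. A stable time is of *type I* if $\Phi\le\eta W^+/2$, and of *type II* otherwise. Call the failure of $i$ a *candidate* if $U_i\ge\epsilon$, the time $T_i$ is stable, and at that time

$$
\pi^{R^+}s\ge3/8,\qquad w_i\le W^+/m_2 .
$$

Given $\mathcal G$, this property depends only on $E_i$.

Given $\mathcal G$, the $E_i$ are independent, with densities proportional to $e^{-y}$ on $[(E_i^+-\epsilon)_+,E_i^+]$. The condition $U_i\ge\epsilon$ means $E_i\le E_i^+-\epsilon^2$. On this range the conditional hazard of $E_i$ is at most $\lambda=2/\epsilon^2=2K^4$. Therefore

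$$
\text{given }\mathcal G,\text{ a candidate failure of }i\text{ has hazard at most }\lambda w_i(t).
\tag{A.9}
$$

By (A.2), the members of $R^+$ with $\pi^{R^+}s\ge3/8$ have total weight at most $11\Phi$. On $\{\int\Phi\,dt\le K^2\}$, it follows that

$$
\sum_iP(i\text{ has a candidate failure}\mid\mathcal G)\le11\lambda K^2\le K^7,\qquad\int_{\text{type II}}W^+dt\le\frac{2K^2}\eta .
\tag{A.10}
$$

*Step 2: discarding unlikely outcomes.* Call a failure *isolated* if $\pi s\ge3/4$ at its time. Outside an event of probability $Cd/K$, the following statements hold.

1. $\int\Phi\,dt\le K^2$.
2. Every isolated failure occurs at a stable time and has $U_i\ge\epsilon$.
3. Every $\mathbf u\in\mathcal N$ with $V(\mathbf u)\le K$ satisfies $\sum_i\int f_{\mathbf u}\,dA_i\le2/m_1$.

The first follows from (A.8).

For the second, isolated failures have total intensity at most $\frac43\nu^Rs\le\frac{16}3\Phi$. The expected number with $U_i<\epsilon$ is therefore at most $CdK\epsilon$. An isolated subject has $w_i\le W^+/4$, because $s_{ii}=0$. If it fails at an unstable time, the other members of $R^+\setminus R^-$ have weight exceeding $W^+/4$. On $\{T_i\ge t\}$, this condition involves only the other subjects. By (A.1) and (A.8), the expected number of these failures is also at most $CdK\epsilon$.

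For the third, $f_{\mathbf u}$ satisfies (A.3) with $\varphi(y)=I\{y\ge y_1\}$. By Lemma A.3 and Markov's inequality, $\sum_i\int f_{\mathbf u}\,dA_i\le\eta V(\mathbf u)+K^2\eta^{1/8}$ on $\mathcal N$, except with probability $Cd/K$. Both terms are at most $1/m_1$ when $V(\mathbf u)\le K$.

*Step 3: convex constraints.* Introduce the following further independent variables. Each subject $j$ has a Poisson process of *marks* with intensity $m_1w_j(t)\,dt$. Each ordered pair $a\ne j$ has a standard exponential variable $e_{aj}$. For a subject $j$ and a candidate failure $a$, define closed convex sets of vectors $\mathbf u$:

- $\mathcal M_j$ requires $z_j-z_r\le y_1+1$ at every type I mark $t\le T_j$ of $j$.
- $\mathcal H_a$ requires $z_a-z_r\ge y_1+2$ at $T_a$, if $T_a$ is of type I.
- $\mathcal B_{aj}$ requires $z_j\le z_a-1$ at $T_a$, if $j\in R(T_a)$ and $e_{aj}\le m_2w_j(T_a)/W^+(T_a)$.

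A set with no requirement is $\mathbb R^d$. For a set $S$ of candidate failures, put

$$
\mathcal P(S)=\bigcap_{a\in S}(\mathcal H_a\cap\mathcal M_a)\ \cap\ \bigcap_{j\notin S}\Big(\mathcal M_j\cap\bigcap_{a\in S}\mathcal B_{aj}\Big).
\tag{A.11}
$$

Fix values of all $(E_i,U_i)$ for which the statements of Step 2 hold and a bad $\mathbf u$ exists. Let $S$ consist of $d+1$ failures with $g_a(\mathbf u)\ge G/2$. We show that $\mathbf u\in\mathcal P(S)$ with conditional probability at least $e^{-5}$.

For $a\in S$, the definition of $g_a$ gives

$$
\pi\{j:z_j\ge z_a-y_1-3\}\le\tau\qquad\text{at }T_a .
\tag{A.12}
$$

Thus $a$ is isolated and $\pi_a\le\tau$. Its failure time is stable, so $W(R)\ge W^+/2$, and $a$ is a candidate. By (A.12) and (A.6), $\mathbf u$ lies in all the sets $\mathcal B_{aj}$ with probability at least $e^{-(d+1)m_2\tau}\ge e^{-1}$.

At a type I time, $\Phi\le\eta W(R)$, and hence

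$$
\pi\{j:|z_j-z_r|\ge1\}\le\eta .
\tag{A.13}
$$

If $T_a$ is of type I, then (A.12) and (A.13) provide a subject $j$ with $|z_j-z_r|<1$ and $z_j<z_a-y_1-3$. Hence $\mathbf u\in\mathcal H_a$.

Finally, at a type I time let $X=\{j\in R:z_j-z_r>y_1+1\}$. By (A.13), $\pi(X)\le\eta$. Every $i$ with $|z_i-z_r|<1$ therefore has $f_{\mathbf u}(i,t)\ge\pi(X)$. These subjects have $\pi$-mass at least $1/2$, so $W(X)\le2\sum_{i\in R}w_if_{\mathbf u}(i,t)$. By statement 3 of Step 2, the number of marks violated by $\mathbf u$ is Poisson with mean at most 4. Thus $\mathbf u$ lies in all the sets $\mathcal M_j$ with probability at least $e^{-4}$, and the claim follows.

It remains to prove that, on $\{\int\Phi\,dt\le K^2\}$,

$$
P\{\mathcal P(S)\ne\emptyset\text{ for some set }S\text{ of }d+1\text{ candidates}\mid\mathcal G\}\le Cd/K .
\tag{A.14}
$$

*Step 4: leaving one subject out.* This step adapts the counting of essential constraints in random convex programs (Gärtner and Welzl (2001); Calafiore and Campi (2005)).

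Consider finitely many closed convex sets in $\mathbb R^d$. If their intersection is empty, Helly's theorem gives at most $d+1$ of them with empty intersection. If it is nonempty, its point $\mathbf u^*$ of least norm is determined by at most $d$ of them. To see this, apply Helly's theorem to the sets together with the open ball $\{\|\mathbf u\|<\|\mathbf u^*\|\}$.

For a set $S'$ of $d$ candidates and $i\notin S'$, omit the factor $j=i$ from $\mathcal P(S')$ in (A.11). If the resulting set is nonempty, let $\mathbf u_i$ be its point of least norm. Given $\mathcal G$, this vector does not depend on $E_i$, on the marks of $i$, or on $(e_{ij})_j$. Every event below that involves $\mathbf u_i$ includes the requirement that it is defined. The Helly property has two consequences.

First, for fixed $S'$,

$$
\#\{i:\mathbf u_i\notin\mathcal M_i\}\le d+1,\qquad\text{and the }\mathbf u_i\text{ take at most }d+2\text{ values.}
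\tag{A.15}
$$

Indeed, apart from at most $d+1$ indices, either $\mathbf u_i$ is undefined or it is the point of least norm in $\mathcal P(S')$.

Second, suppose that $|S|=d+1$ and $\mathcal P(S)\ne\emptyset$. Regroup (A.11) into the sets $\mathcal M_j$ for $j\notin S$ and the sets $\mathcal H_a\cap\mathcal M_a\cap\bigcap_{j\notin S}\mathcal B_{aj}$ for $a\in S$. One of the latter $d+1$ sets, say that of $i$, can be dropped without changing the point of least norm. With $S'=S\setminus\{i\}$, this means that

$$
i\text{ has a candidate failure and }\ \mathbf u_i\in\mathcal H_i\cap\mathcal M_i\cap\bigcap_{j\notin S'\cup\{i\}}\mathcal B_{ij}.
\tag{A.16}
$$

Fix $S'$, and condition on $\mathcal G$ and on values of $(E_a)_{a\in S'}$ that make its members candidates. We bound the sum over $i$ of the probabilities of (A.16). In the term with index $i$, the values $z_j$ are computed from $\mathbf u_i$.

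*Type I failures.* Let $\mathcal I$ be the set of type I times at which $z_i-z_r>y_1+1$. Let $\sigma$ be the first mark of $i$ in $\mathcal I$. Event (A.16) requires $T_i\in\mathcal I$ and $T_i<\sigma$. Conditioning on $\mathbf u_i$ and using (A.9), its probability is at most

$$
\lambda E\int_{\mathcal I}w_i\,I\{t\le T_i\wedge\sigma\}\,dt=\frac\lambda{m_1}P(\sigma\le T_i,\ \sigma<\infty)=\frac\lambda{m_1}P(\mathbf u_i\notin\mathcal M_i).
$$

By (A.15), the sum over $i$ is at most $(d+1)\lambda/m_1$.

*Type II failures.* Integrate out $(e_{ij})_j$, and use (A.9) and $w_i\le W^+/m_2$. The probability of (A.16) with $T_i$ of type II is at most

$$
e\lambda\,E\int_{\text{type II}}I\{i\in R\}\,w_i\exp\Big[-\frac{m_2}{W^+}W(\{j\in R\setminus S':z_j\ge z_i\})\Big]dt .
$$

The factor $e$ allows $j=i$ to be included in the exponent. For one fixed vector $\mathbf u$, order the subjects by decreasing $z_i$. The integrands then sum to at most $\int_0^\infty e^{-m_2y/W^+}dy=W^+/m_2$. By (A.15) and (A.10), the sum over $i$ is at most

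$$
\frac{2e(d+2)\lambda K^2}{\eta m_2}=\frac{2e(d+2)\lambda}{m_1}.
$$

By conditional independence and (A.10), the expected number of sets $S'$ of $d$ candidates is at most $K^{7d}$. The probability in (A.14) is therefore at most $CdK^{7d}\lambda/m_1\le Cd/K^2$. $\square$

### A.5. Completion of the proof

Let $K_0\ge(C_0d)^{101}$, and consider the levels $K=2^kK_0$, $k\ge0$. Write $G_K=K^{1/100}$. The supremum in Lemma A.4 is nonnegative, as $\mathbf u=\mathbf 0$ shows. Apply Markov's inequality to it and sum over the levels. With probability at least $1-CdK_0^{-1/25}$, the conclusion of Lemma A.5 holds at every level, and so does

$$
\sum_{i:T_i<\infty}\Psi(Z_i)\le-c_1D(\mathbf u)+c_1K/8\qquad\text{whenever }D(\mathbf u)\le K .
$$

Work on this event and fix $\mathbf u$. Let $\gamma$ be the $(d+1)$th largest positive term $g_i(\mathbf u)$, or zero if there is none. Take the smallest level with $D(\mathbf u)\le K$ and $\gamma\le G_K-1$.

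Every term retained in $L_d$ is at most $G_K-1$, so (A.7) bounds it. Each of the at most $2d$ deleted failures has $\Psi(Z_i)-V_i\ge-8\log G_K-1\ge-G_K$. Since $2dG_K\le c_1K/8$,

$$
L_d(\boldsymbol\beta_0+\mathbf u,\boldsymbol\beta_0)\le-c_1D(\mathbf u)+c_1K/4-V(\mathbf u).
$$

There are three cases.

- If $K=K_0$, the right side is at most $K_0-c_1D(\mathbf u)$.
- If $D(\mathbf u)>K/2$, it is at most $-c_1D(\mathbf u)/2$.
- Otherwise, minimality of $K$ gives $\gamma>G_{K/2}-1\ge G_K/2$. Lemma A.5 then gives $V(\mathbf u)>K$, and the right side is at most $-c_1D(\mathbf u)$.

This proves (2.3) at $K_0$, with $c_0=c_1/2$. For $K_0<(C_0d)^{101}$, the statement is trivial once $C$ is large enough. $\square$

## Appendix B: Proof of Theorem 2

(a) Let $i_a$ maximize $\Gamma_{ia}$, and call the maximum $\Gamma_a$. The gap between the two largest values of $\log\Gamma_{ia}$, divided by $n$, converges in law to a positive variable. With probability tending to one, the following therefore hold:

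- the subjects $i_1,\dots,i_d$ are distinct;
- $\Gamma_a\ge n^6$, and $\Gamma_{ia}\le\Gamma_a/n$ for $i\ne i_a$;
- all failure times are at most $n/4$, and they differ by at least $n^{-3}$.

Take $\beta_a=n\exp\{-\Gamma_a(1+T_{i_a})\}$. Then $\beta_ax_{i_aa}(T_{i_a})=n$. For every other pair of a failure time $t$ and a subject $i\in R(t)$, we have $0\le\beta_ax_{ia}(t)\le ne^{-n^3}$.

Hence the term of $i_a$ is $\log|R(T_{i_a})|+o(1)$, and the absolute values of all remaining terms sum to $o(1)$. Each $|R(T_{i_a})|$ is uniform on $\{1,\dots,n\}$. There are thus $d$ terms of size $\log n-O_P(1)$, which proves both inequalities.

(b) We place covariates on parabolas, in the spirit of the polynomial designs of Chardon, Pathak and Zhivotovskiy (2026). Form $d-1$ groups of size $m=\lfloor n/(d-1)\rfloor$, and censor any remaining subjects at time zero. Subject $l\in\{1,\dots,m\}$ of group $a$ has censoring time $a/m$ and covariate

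$$
m^{-3a}(2l\,\mathbf e_a-l^2\mathbf e_d),
$$

where $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors.

With probability tending to $\prod_{a<d}e^{-a}>0$, each group $a$ has exactly one observed failure, which occurs in $((a-1)/m,a/m]$. Let $l_a$ be the failing subject, and take $\mathbf u=(l_1,\dots,l_{d-1},1)^T$. The linear predictor in group $a$ is $m^{-3a}\{l_a^2-(l-l_a)^2\}$.

At the $a$th failure, exactly the groups $a,\dots,d-1$ are under observation. The failing subject has a strictly larger linear predictor than every other subject in them. Along $\boldsymbol\beta=y\mathbf u$ with $y\to\infty$, all $d-1$ terms therefore converge to limits of at least $\log m$. One of them remains after trimming, and $m>n/d$ for large $n$. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 2

*Parts (A) and (B).* Use (2.4) with $K=\kappa/4$. Then $\mathrm{TGIC}_\kappa(\alpha_0)\le\kappa(|\alpha_0|+1/2)$. Every model larger than $\alpha_0$ has criterion at least $\kappa(|\alpha_0|+1)$, which proves (A).

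Every model that does not contain $\alpha_0$ has criterion at least $2c_0\Delta-\kappa/2$. Under the assumption of (B), this also exceeds $\mathrm{TGIC}_\kappa(\alpha_0)$.

*Part (C).* Split the subjects into $\lfloor n/2\rfloor$ disjoint pairs. Let $D_k(\mathbf u)$ be (2.2) for the $k$th pair alone, conditionally on its design. By (A.2) and the superadditivity of $\Phi^R$,

$$
D(\mathbf u)\ge\frac14\sum_kD_k(\mathbf u).
$$

The functions $D_k$ are i.i.d., continuous, bounded by 2 and nondecreasing along rays from zero. Condition (I) says that $ED_1(\mathbf u)>0$ for $\mathbf u\ne\mathbf 0$. By the uniform law of large numbers on a sphere, for each $\delta>0$ there is $a>0$ such that

$$
P\Big\{\inf_{\|\mathbf u\|\ge\delta}D(\mathbf u)\ge an\Big\}\to1 .
\tag{C.1}
$$

If $\alpha_0$ is nonempty, take $\delta=\min_{j\in\alpha_0}|\beta_{0j}|$. Then $\Delta\ge an$ with probability tending to one. If $\alpha_0$ is empty, then $\Delta=\infty$. In both cases, apply (B) conditionally on the design.

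*Part (D).* Given the failure times, the covariate coordinates at a fixed time are independent with continuous laws. Hence (I) holds. By Theorem 2(a), the criterion of the full model minus that of the true, empty model is at most $d(\kappa_n-2\log n)+O_P(1)$. This tends to $-\infty$ in probability. $\square$

*Corollary 2.* Let $\|\mathbf x_i(t)\|\le B$ and $\delta=1/(2B)$. The function $D$ is a quadratic form on $\|\mathbf u\|\le\delta$. By (C.1), $D(\mathbf u)\ge an\min(\|\mathbf u\|^2/\delta^2,1)$ for all $\mathbf u$, with probability tending to one.

Fix $\varepsilon>0$. By Theorem 1, there is $M$ such that, for large $n$ and with probability at least $1-\varepsilon$,

$$
L_d(\boldsymbol\beta_0+\mathbf u,\boldsymbol\beta_0)\le-1\qquad\text{whenever }\|\mathbf u\|\ge M/\sqrt n .
$$

Since $|g_i(\mathbf u)|\le2B\|\mathbf u\|$, we have $|L_d-L_0|\le4dBM/\sqrt n$ on the closed ball of radius $M/\sqrt n$. Thus $L_0$ is negative on its boundary for large $n$. It is concave and vanishes at the center, so it is also negative outside the ball. Both suprema are therefore attained in the ball, where they differ by at most $4dBM/\sqrt n$. $\square$
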